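# Confidence Intervals for DEA Efficiency Scores with Dependent Firms: Finite-Sample Coverage Bounds and Optimal Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct randomized bootstrap confidence intervals for a Farrell-Debreu efficiency score without assuming independent firms. The technology is convex with free disposal, in any dimension, and need not be smooth. Dependence may have unknown form and range, provided the log of the joint density of the scores, given input mixes and outputs, is Lipschitz in each log score. At every sample size, coverage then differs from its nominal value by at most an explicit multiple of the bias of a half-sample data envelopment analysis (DEA) estimator. If firms also have conditional densities bounded below near the frontier point of interest, both length and coverage error are of order $\delta_n$. This rate is set by the local shape of the frontier, and is $n^{-2/(p+q+1)}$ where the frontier is smooth and curved. Local lower bounds at every convex technology show that valid intervals cannot be of smaller order, and that intervals of this order cannot have a smaller order of coverage error over the dependent models. Finally, near a smooth, curved frontier, no lower confidence limit converging at the DEA rate has asymptotically exact coverage uniformly over convex technologies.

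## 1 Introduction

Data envelopment analysis (DEA) estimates the efficiency of a firm with $p$ inputs and $q$ outputs by its distance to the boundary of the convex, free-disposal hull of a sample. That boundary is itself estimated, so each score needs a confidence interval. Limit distributions were derived by Gijbels et al. (1999), Jeong and Park (2006) and Kneip et al. (2008). Sub-sampling was studied by Kneip et al. (2008) and Simar and Wilson (2011); see Simar and Wilson (2026) for a survey.

Kneip et al. (2009) proposed a fast bootstrap that re-samples most firms naively, but draws from a uniform distribution in a strip along a smoothed frontier estimate. Like the other results just cited, its justification is asymptotic and assumes independent firms and a twice differentiable frontier. Its accuracy is known mainly from simulation. With $p=q=2$, nominal 95-percent intervals covered in 76, 85 and 92 percent of trials for $n=25$, $100$ and $1{,}000$. In applications, moreover, firms share shocks, influence their neighbors, and are observed repeatedly.

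This paper asks how accurate inference about a DEA score can be when neither independence nor smoothness is available. Independence is replaced by a condition on the joint density that involves moving one firm at a time (Assumption 2.2). No mixing rate, ordering or cluster structure is needed. There are three main results.

1. **Construction** (Theorem 5.1). If the condition holds globally with Lipschitz constant $L$, a randomized interval $\mathcal I_n$ for the true score $\theta_0$ satisfies
$$\big|\Pr(\theta_0\in\mathcal I_n)-(1-\alpha)\big|\le E\min\big\{1,\;3(p+q)L\log(\tilde\theta/\theta_0)\big\}$$
for every $n$ and every convex technology, where $\tilde\theta$ is the DEA estimate from half of the sample. With enough data near the frontier point (Assumption 2.3), both this error and the length have the order $\delta_n$ defined in Section 3.
2. **Optimality** (Theorem 6.1). In a local minimax sense, the length cannot be of smaller order, and at that length neither can the coverage error. The second bound is a price of dependence. With independent firms, sets of the same order of length can have coverage error of any polynomial order (Proposition 6.2).
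3. **Impossibility** (Theorem 6.3). Near a smooth, curved frontier, no lower confidence limit can converge at the DEA rate and be uniformly asymptotically exact over convex technologies. Hence equal-tailed intervals cannot match the first result tail by tail.

The idea is to keep the uniform strip of Kneip et al. (2009), but to impose the null hypothesis instead of smoothing the frontier, and to redraw only the firms already in the strip. Conditionally, these firms are nearly uniform and independent. Their small departures from uniformity do not accumulate, because a DEA score has at most $p+q$ peers.

Several ingredients have precedents. Baldin and Reiß (2016) use the conditional law of the points inside a convex hull to estimate volumes. Monte Carlo tests with random tie-breaking are treated by Dufour (2006). Benchmarks for interval length that depend on the individual convex function appear, for univariate Gaussian regression, in Cai et al. (2013). Our comparison of caps with symmetric regions follows the approach of Bárány and Larman (1988).

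Section 2 states the model, and Section 3 describes the frontier in local coordinates. Section 4 develops the bootstrap test, which Section 5 converts to an interval. Section 6 gives the lower bounds, and the final section concludes.

## 2 DEA Estimators with Dependent Firms

Let $p,q\ge1$, $m=p+q$ and $d=m-1$. We treat the input orientation. It is convenient to let disposal continue to negative outputs, which changes no score. Put $\mathcal K=\mathbb R^p_+\times(-\mathbb R^q_+)$.

**Assumption 2.1.** *The attainable set $\Psi\subset\mathbb R^p_+\times\mathbb R^q$ is closed and convex, $\Psi+\mathcal K=\Psi$, and $(0,y)\notin\Psi$ for $y\ge0$, $y\ne0$.*

Any such set is called a *technology*. The score of $(x,y)$ relative to $\Psi$ is $\inf\{\theta\ge0\mid(\theta x,y)\in\Psi\}$. The point of interest $(x_0,y_0)$ has score $\theta_0\in(0,\infty)$. Write $w_t=(tx_0,y_0)$ and $w^\partial=w_{\theta_0}$.

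We observe $n\ge2$ firms $W_i=(X_i,Y_i)\in\Psi$ with non-negative, non-zero outputs and true scores $\theta_i\in(0,1]$. The *hull* of a finite reference set $\mathcal X$ is $\operatorname{conv}(\mathcal X)+\mathcal K$, and DEA scores are scores relative to a hull. Let $\hat\theta$ be the DEA score of $(x_0,y_0)$ from the whole sample. Let $\tilde\theta$ be its score from the first $\lfloor n/2\rfloor$ firms, called the *pilot*. Then $\theta_0\le\hat\theta\le\tilde\theta\le\infty$.

Call $(X_i/\|X_i\|,Y_i)$ the *profile* of firm $i$. The profile and $\theta_i$ together determine $W_i$.

**Assumption 2.2.** *Given all profiles, $(\theta_1,\ldots,\theta_n)$ has a density $f$ on $(0,1]^n$. There is a non-decreasing function $\omega$ with $\omega(0+)=0$ such that*
$$f(v')\le f(v)\exp\{\omega(|\log(v_i'/v_i)|)\}\tag{2.1}$$
*whenever $v$ and $v'$ differ only in element $i$ and both place firm $i$ in a set $\mathcal O$.*

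In the *global* form of the assumption, $\mathcal O=\Psi$. For the *local* form, let $F$ be the set of points of $\Psi$ that lie on some hyperplane supporting $\Psi$ at $w^\partial$. Then $\mathcal O$ consists of the points of $\Psi$ within some distance $\rho>0$ of $F$, and we require that either $F$ is bounded or all observations lie in a fixed bounded set.

**Assumption 2.3.** *The elements of $x_0$ and $y_0$ are positive, and some $w_t$ is interior to $\Psi$. For some $c_0,r_0>0$ and each $i$, the law of $W_i$ given $W_1,\ldots,W_{i-1}$ is at least $c_0$ times Lebesgue measure on $\{w\in\Psi\mid\|w-w^\partial\|\le r_0\}$.*

In asymptotic statements, $\Psi$, $\omega$ and these constants do not depend on $n$. The letters $c$ and $C$ denote positive constants whose values may change.

Assumption 2.2 places no restriction on the distribution of the profiles, and (2.1) is preserved by mixing. It holds in the following examples.

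- Given the profiles and an arbitrary latent process, the $-\log\theta_i$ are independent exponentials with rates at most $\bar\lambda$. The rates may depend on firm effects, common shocks or a spatial field. The global form holds with $\omega(s)=\max(1,\bar\lambda)s$.
- The $-\log\theta_i$ are jointly normal, truncated to a cube $[0,C]^n$, with bounded means and a precision matrix with bounded absolute row sums. If $F=\{w^\partial\}$, the local form holds with $\omega(s)=Ls$ for some $L$.
- As in Kneip et al. (2009), the frontier is strictly convex and firms are iid with a density that is continuous and positive on $\Psi$ near $w^\partial$. Then $F=\{w^\partial\}$ and the local form holds for some $\omega$.

The assumption excludes inefficiency that is exactly constant over time. It also excludes conditional densities that vanish at the frontier, as they do under Gaussian copulas.

## 3 A Local Description of the Frontier

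Assumptions 2.1 and 2.3 hold in this section. The coordinates are adapted from Kneip et al. (2009). Let $e=(x_0,0)$, and for $z$ in the $d$-dimensional space orthogonal to $e$ put
$$G(z)=\inf\{s\mid(0,y_0)+z+se\in\Psi\}.$$
Then $G$ is convex, finite near $0$, and $G(0)=\theta_0$. Choose a subgradient $a$ at $0$, and set $g(z)=G(z)-\theta_0-a'z\ge0$. Give the point $w^\partial+z+(u+a'z)e$ the coordinates $(z,u)$. In these coordinates $\Psi=\{u\ge g(z)\}$ and $w_t=(0,t-\theta_0)$.

Fix $r\le1$ so small that $g$ is Lipschitz on $\|z\|\le2r$, and that every point with $\|z\|\le r$ and $|u|\le r$ lies within $r_0$ of $w^\partial$ and has inputs satisfying
$$\theta_0x_0/2\le x\le2\theta_0x_0.\tag{3.1}$$
Define the symmetric convex set
$$S(\delta)=\{z\mid\|z\|\le r,\ g(z)+g(-z)\le\delta\}.$$
By convexity, $S(\delta)\subset S(\lambda\delta)\subset\lambda S(\delta)$ for $\lambda\ge1$. Hence there is a unique $\delta_n$ with
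$$n\,\delta_n\operatorname{vol}S(\delta_n)=1.\tag{3.2}$$
Always $c/n\le\delta_n\le Cn^{-1/m}$. The order is $1/n$ inside a flat face, $n^{-2/(m+1)}$ where $g$ has a positive definite Hessian, and $n^{-1/m}$ at a vertex.

The rate can be estimated from the pilot. Define $\tilde G$ like $G$, with the pilot hull in place of $\Psi$, and put
$$\tilde S(\delta)=\{z\mid\|z\|\le1,\ \tilde G(z)+\tilde G(-z)-2\tilde\theta\le\delta\},\qquad\tilde\delta=\inf\{\delta>0\mid n\delta\operatorname{vol}\tilde S(\delta)\ge1\}.$$
Set $\tilde\delta=\infty$ if $\tilde\theta=\infty$.

By John's theorem, a symmetric convex body lies between a centered ellipsoid and $\sqrt d$ times that ellipsoid. So $S(\delta_n)$ contains a centered parallelepiped $Q$ with $\operatorname{vol}Q\ge c/(n\delta_n)$. Use linear coordinates in which $Q=[-1,1]^d$, and for $\sigma\in\{-1,1\}^d$ let
$$Q_\sigma=\{z\in Q\mid\sigma_kz_k\ge1/2\text{ for all }k\}.$$
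If one point is chosen in each $Q_\sigma$, their convex hull contains $Q/2$. Indeed, for any $b$, the point whose signs match those of $b$ has $b'z\ge\sum_k|b_k|/2$.

**Lemma 3.1.** *For $2\le M\le r/\delta_n$ there is a pilot event $E(M)$, of probability at least $1-2^de^{-cM}$, on which the pilot hull contains $(Q/2)\times[M\delta_n,\infty)$ and*
$$\tilde\theta\le\theta_0+M\delta_n,\qquad\{r/(1+2M)\}^d\,\delta_n\le\tilde\delta\le CM\delta_n.$$

**Proof:** Let $E(M)$ be the event that each cell $Q_\sigma\times[\delta_n,M\delta_n]$ contains a pilot firm. The cells lie in $\Psi$ and have volume at least $cM/n$. Successive conditioning in Assumption 2.3 gives the probability bound. The claims about the hull and $\tilde\theta$ follow from the property of the $Q_\sigma$.

On $E(M)$ we have $Q/2\subset\tilde S(2M\delta_n)$, which gives the upper bound for $\tilde\delta$. If $\delta\le\delta_n$ and $z\in\tilde S(\delta)$, then $\tilde G\ge G$ yields $g(z)+g(-z)\le(1+2M)\delta_n$. Thus $rz/(1+2M)\in S(\delta_n)$, and (3.2) gives the lower bound. ∎

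## 4 The Bootstrap

### 4.1 Imposing the null hypothesis

If $\theta_0\le t$, then $w_t$ is attainable, and the hull of the data together with $w_t$ lies inside $\Psi$. A thin strip inside this hull should therefore be almost evenly populated along each ray. If $t$ is too small, part of the strip lies outside $\Psi$ and is empty. Spreading the firms evenly over the strip then lowers the DEA score.

The test uses the pilot and a group $\mathcal G$ of other firms, with labels fixed in advance. Choose $B$ so that $\alpha(B+1)$ is an integer.

**Algorithm #1:**

[1] Set $\tau=1-(t/\tilde\theta)^2$ if $t<\tilde\theta<\infty$, and $\tau=0$ otherwise.

[2] Let $\mathcal X$ consist of the pilot and $\mathcal G$. Compute the DEA score $T_0$ of $(x_0,y_0)$ from $\mathcal X$.

[3] For $i\in\mathcal G$, compute the DEA score $s_i$ of $W_i$ from $\mathcal X\cup\{w_t\}$. Put $\mathcal J=\{i\in\mathcal G\mid1-\tau<s_i<1\}$.

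[4] For $b=1,\ldots,B$:

  [4.1] Draw independent uniform variables $\xi_{ib}$ on $(0,1)$, $i\in\mathcal G$. Form $\mathcal X_b^*$ from $\mathcal X$ by replacing $X_i$ with $X_i^*=s_iX_i/(1-\tau\xi_{ib})$ for $i\in\mathcal J$.

  [4.2] Compute the DEA score $T_b$ of $(x_0,y_0)$ from $\mathcal X^*_b$, without adding $w_t$.

[5] Draw independent uniform variables $V_0,\ldots,V_B$. Reject $t$ if fewer than $\alpha(B+1)$ of the pairs $(T_b,V_b)$, $b\ge1$, exceed $(T_0,V_0)$ in lexicographic order.

Let $\mathcal C_n$ be the set of $t\in(0,\hat\theta]$ that are not rejected, when $\mathcal G$ contains all non-pilot firms and the same random numbers are used for every $t$.

### 4.2 Size under dependence

The strip may contain many firms, so their joint law need not be close to uniform. The next lemma shows that only the number of peers matters.

**Lemma 4.1.** *Let $\zeta$ have a density $\pi$ on $(0,1)^N$ with $\pi(v')\le e^\varepsilon\pi(v)$ whenever $v,v'$ differ in one element. Suppose that for each $v$ there is a set $I(v)$ of at most $m$ indices such that $T(v')\le T(v)$ whenever $v'$ agrees with $v$ on $I(v)$. Then $\zeta$ can be coupled with a uniform vector $\xi$ so that*
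$$\Pr\{T(\zeta)>T(\xi)\}\le m\varepsilon,\qquad\Pr\{T(\xi)>T(\zeta)\}\le m\varepsilon.$$

**Proof:** Let $\pi_i$ be the density of $\zeta_i$ given $\zeta_1,\ldots,\zeta_{i-1}$, and let $\kappa_i$ be its essential infimum. Integrating out the later elements shows that $\pi_i\le e^\varepsilon\kappa_i$. Hence $\kappa_i\ge e^{-\varepsilon}$.

Take independent uniform variables $\xi_i,U_i$ and construct $\zeta$ sequentially. If $U_i\le\kappa_i$, put $\zeta_i=\xi_i$. Otherwise say that step $i$ fails, and draw $\zeta_i$ afresh from $(\pi_i-\kappa_i)/(1-\kappa_i)$.

Given $\xi$, step $i$ fails with probability at most $\Pr(U_i>e^{-\varepsilon})\le\varepsilon$. Later steps depend on step $i$ only through $\zeta_i$. So, given $\zeta$, step $i$ fails with probability $1-\kappa_i/\pi_i(\zeta_i)\le\varepsilon$.

The event $T(\zeta)>T(\xi)$ requires a failure in $I(\xi)$, and the reverse inequality requires a failure in $I(\zeta)$. Condition on $\xi$ and on $\zeta$, respectively, and sum over at most $m$ indices. ∎

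Let $\mathcal F$ be the $\sigma$-field generated by all profiles and all firms outside $\mathcal G$.

**Theorem 4.2.** *Let Assumption 2.1 and the global form of Assumption 2.2 hold, and let $t\ge\theta_0$ be a function of the pilot. On $\{t<\tilde\theta<\infty\}$,*
$$\big|\Pr(\text{reject }t\mid\mathcal F)-\alpha\big|\le m\,\omega\big(2\log(\tilde\theta/t)\big).\tag{4.1}$$
*Elsewhere the left-hand side is zero.*

**Proof:** If $\tau=0$, all $T_b$ are equal and step [5] rejects with probability $\alpha$. Let $\tau>0$. For a fixed $J\subset\mathcal G$, let $\Psi^J$ be the hull of $w_t$ and the firms of $\mathcal X$ outside $J$. Since $t\ge\theta_0$, we have $\Psi^J\subset\Psi$.

We claim that $\mathcal J=J$ if and only if $J$ is exactly the set of firms in $\mathcal G$ whose scores relative to $\Psi^J$ lie in $(1-\tau,1)$. A hull is generated by its extreme points and $\mathcal K$, and a firm with score below one is not extreme. So if $\mathcal J=J$, the hull in step [3] equals $\Psi^J$. Conversely, if the firms of $J$ have scores below one relative to $\Psi^J$, they belong to $\Psi^J$, and the two hulls again coincide. This proves the claim.

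Condition on $\mathcal F$ and on the firms of $\mathcal G\setminus J$. The score of $i\in J$ relative to $\Psi^J$ is then $\theta_i/c_i$, for a constant $c_i\le1$. If the event $\mathcal J=J$ is possible, it is the box
$$c_i(1-\tau)<\theta_i<c_i,\qquad i\in J.$$
Condition on this event as well, and put $\zeta_i=(1-s_i)/\tau$. By (2.1), the density of $\zeta$ satisfies the condition of Lemma 4.1 with
$$\varepsilon=\omega(-\log(1-\tau))=\omega\big(2\log(\tilde\theta/t)\big).$$

The projections $s_iX_i$ are now fixed, and $X_i=s_iX_i/(1-\tau\zeta_i)$. Hence $T_0=T(\zeta)$ and $T_b=T((\xi_{ib})_{i\in J})$ for a single function $T$.

The DEA linear program has $m+1$ constraints, and its value is positive. A basic optimal solution therefore gives positive weight to at most $m$ firms. That solution remains feasible when other firms move, so $T$ has the property required in Lemma 4.1.

Couple $\zeta$ with $\xi$ as in the lemma, independently of the random numbers in the algorithm. If $T_0$ is replaced by $T(\xi)$, the $B+1$ pairs in step [5] are iid and distinct, and rejection has probability $\alpha$. Rejection is monotone in $T_0$. The replacement therefore changes its probability by at most $m\varepsilon$ in either direction. Averaging gives (4.1). ∎

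The proof conditions on all profiles, so it also applies when $(x_0,y_0)$ is the profile of an observed firm. The following local version is proved in Appendix A.

**Lemma 4.3.** *Under Assumptions 2.1, 2.3 and the local form of Assumption 2.2, the conclusion of Theorem 4.2 holds on a pilot event that does not depend on $t$ or $\mathcal G$, and whose complement has probability $O(e^{-c/\delta_n})$.*

### 4.3 Power

**Theorem 4.4.** *Let Assumptions 2.1 and 2.3 hold, let $\mathcal G$ contain $N$ firms, and let $2\le M\le r/\delta_n$. With common random numbers, Algorithm #1 rejects every $t\in(0,\theta_0-32M\delta_n]$, except on an event of probability at most*
$$2^de^{-cM}+2^d\alpha^{-1}e^{-cMN/n}.$$
*The constant $c$ depends only on $m$, $c_0$ and $\|x_0\|$.*

**Proof:** Call replication $b$ *good* if each cell $(Q_\sigma/64)\times[\delta_n,M\delta_n]$ contains a firm $i\in\mathcal G$ with $\xi_{ib}\le1/32$. As in Lemma 3.1, a replication is not good with probability at most $2^de^{-cMN/n}$. By Markov's inequality, the probability that $\alpha(B+1)$ or more replications are not good is at most $2^d\alpha^{-1}e^{-cMN/n}$. It thus suffices to show that, on $E(M)$, each good replication has $T_b<\theta_0$ for all the stated $t$, since $T_0\ge\theta_0$.

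Put $D=\theta_0-t\ge32M\delta_n$ and $\gamma=D/\theta_0<1$. Let firm $i$, with coordinates $(z_i,u_i)$, be one of the firms that make $b$ good.

We first show that $i\in\mathcal J$. The hull in step [3] contains $(0,-D)$ and $(32z_i,M\delta_n)$. It therefore contains $(z_i,-D/2)$, and hence $W_i-(D/2)e$. By (3.1),
$$s_i\le1-\gamma/4.\tag{4.2}$$
Also by (3.1) and free disposal, $W_i-(1-\theta_i)(\theta_0/2)e\in\Psi$. Since $g\ge0$, this gives $1-\theta_i\le2u_i/\theta_0<\gamma$. The technology $\{((1-\gamma)x,y)\mid(x,y)\in\Psi\}$ contains both $\Psi$ and $w_t$, so
$$s_i\ge(1-\gamma)\theta_i>(t/\theta_0)^2\ge1-\tau.$$
Together with (4.2), this shows that $i\in\mathcal J$.

Next, $\tau\le2(\tilde\theta-t)/\tilde\theta\le4\gamma$, so $1-\tau\xi_{ib}\ge1-\gamma/8$. By (4.2) and (3.1),
$$X_i^*\le\frac{1-\gamma/4}{1-\gamma/8}X_i\le(1-\gamma/8)X_i\le X_i-(D/16)x_0.$$
As $u_i\le D/32$, the hull of $\mathcal X_b^*$ contains $(z_i,-D/32)$. There is one such point for each $\sigma$, and $0$ is a convex combination of the $z_i$. Hence $T_b\le\theta_0-D/32$. ∎

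## 5 Constructing an Interval

The set $\mathcal C_n$ need not be connected. To obtain an interval, we step down from $\tilde\theta$ until a test rejects. The error probability that the tests have not used is assigned to the upper endpoint.

**Algorithm #2:**

[1] Divide the non-pilot firms into disjoint groups $\mathcal G_j$ of size $\lfloor n2^{-j-1}\rfloor$, $j\ge1$. Put $\alpha_j=2^{-j}\alpha$ and $B_j=2^j(B+1)-1$.

[2] Put $t_0=\tilde\theta$ and $t_j=\tilde\theta-4^j\tilde\delta$ for $j\ge1$. If $\tilde\delta=\infty$, put $t_j=-\infty$ for $j\ge1$.

[3] For $j=1,2,\ldots$, test $t_j$ by Algorithm #1, using $\mathcal G_j,\alpha_j,B_j$ and fresh random numbers. Stop at the first $j$ for which $t_j\le0$ or $t_j$ is rejected, and set $\ell=\max(t_j,0)$.

[4] Draw a uniform variable $V$, and find the least $k\ge0$ with $V\prod_{j=1}^k(1-\alpha_j)\le1-\alpha$.

[5] Report $\mathcal I_n=(\ell,\min(t_k,\hat\theta)]$. If there is no such $k$, the interval is empty.

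**Theorem 5.1.** *Let Assumption 2.1 hold, and let $\mathcal S_n$ be either $\mathcal C_n$ or $\mathcal I_n$.*

*(i) If Assumption 2.2 holds globally with $\omega(s)=Ls$, then for every $n$ and every admissible $B$,*
$$\big|\Pr(\theta_0\in\mathcal S_n)-(1-\alpha)\big|\le E\min\{1,\;3mL\log(\tilde\theta/\theta_0)\}.$$
*If $L=0$, so that the scores are independent and uniform given the profiles, coverage is exactly $1-\alpha$.*

*(ii) Under Assumption 2.3, $\sup_{t\in\mathcal S_n}|t-\theta_0|=O_p(\delta_n)$, the supremum being zero for an empty set.*

*(iii) Under Assumption 2.3 and either form of Assumption 2.2, coverage tends to $1-\alpha$. If $\omega(s)=Ls$, the coverage error is $O(\delta_n)$.*

**Proof:** (i) For $\mathcal C_n$, apply Theorem 4.2 with $t=\theta_0$.

For $\mathcal I_n$, let $j_0=\max\{j\ge0\mid t_j\ge\theta_0\}$, a function of the pilot. The interval covers $\theta_0$ if and only if tests $1,\ldots,j_0$ all accept and $k\le j_0$. Given the pilot, these two events are independent. Because $\prod_j(1-\alpha_j)\ge1-\alpha$, the second has probability
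$$(1-\alpha)\Big/\prod_{j\le j_0}(1-\alpha_j).$$
The tests before the $j$th do not use $\mathcal G_j$, so Theorem 4.2 applies to test $j$ conditionally on their outcomes. By induction, the probability of the first event differs from $\prod_{j\le j_0}(1-\alpha_j)$ by at most
$$m\sum_{j=1}^{j_0}\omega\big(2\log(\tilde\theta/t_j)\big).\tag{5.1}$$
Thus (5.1) bounds the conditional coverage error. By convexity of $x\mapsto-\log(1-x)$, each $\log(\tilde\theta/t_j)$ is at most a quarter of the next. For $\omega(s)=Ls$, (5.1) is therefore at most $(8/3)mL\log(\tilde\theta/\theta_0)$.

(ii) Both sets lie below $\tilde\theta$, which is controlled by Lemma 3.1. For $\mathcal C_n$, Theorem 4.4 completes the proof.

For $\mathcal I_n$, fix $\epsilon>0$ and choose $M$ with $2^de^{-cM}\le\epsilon$. On $E(M)$, Lemma 3.1 gives $t_j\le\theta_0-32\cdot3^j\delta_n$ for all $j$ above a threshold that does not depend on $n$. Apply Theorem 4.4 with $3^j$ in place of $M$. For fixed $j$ and large $n$, test $j$ would reject all such values except with probability at most
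$$2^de^{-c3^j}+2^{d+j}\alpha^{-1}e^{-c(3/2)^j/4}.$$
Choose $j$ so that this is below $\epsilon$. With probability at least $1-2\epsilon$, the algorithm stops by step $j$, and $\ell\ge\theta_0-4^jCM\delta_n$.

(iii) By Theorem 4.2 or Lemma 4.3, the conditional bounds (4.1) and (5.1) hold outside an event of probability $O(e^{-c/\delta_n})$. By Lemma 3.1, $\tilde\theta\to\theta_0$ in probability and $j_0=O_p(1)$. Both bounds therefore tend to zero in probability, and coverage converges. For $\omega(s)=Ls$, integrating the tail bound of Lemma 3.1 shows that the expectation in (i) is $O(\delta_n)$. ∎

Under Assumption 2.3, Algorithm #2 solves $n/2+O_p(B)$ linear programs, apart from the calculation of $\tilde\delta$. That calculation need only be correct to within constant factors. At a smooth, curved frontier, $n^{-2/(m+1)}$ can be used instead.

## 6 Limits to Accuracy

### 6.1 Length and coverage error

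Confidence sets in this section are arbitrary and may be randomized.

**Theorem 6.1.** *Let $P$ be a model with iid firms that satisfies Assumptions 2.1, 2.3 and the global form of Assumption 2.2. Suppose the density of a firm, its outputs and the ratios of its inputs are bounded. For each $K>0$ and large $n$, there is a technology $\Psi_{n,K}\subset\Psi$ in which $(x_0,y_0)$ has score $\theta_0+K\delta_n$, with the following properties. Let $P_{n,K}$ be $P$ conditioned on all firms lying in $\Psi_{n,K}$.*

*(i) Let $\alpha<1/2$ and let $K$ be small enough. If $\mathcal S_n$ has coverage at least $1-\alpha-o(1)$ under both $P$ and $P_{n,K}$, then*
$$\liminf P(\operatorname{diam}\mathcal S_n\ge K\delta_n)\ge1/2-\alpha.$$

*(ii) Suppose $\limsup P_{n,K}(\theta_0\in\mathcal S_n)<1-\alpha$ for some $K$. Then for each $L>0$ there are models $P_n'$ with technology $\Psi$, satisfying Assumptions 2.2 and 2.3 with modulus $\omega(s)+Ls$, such that for large $n$ the coverage error of $\mathcal S_n$ is at least $cL\delta_n$ under $P$ or under $P'_n$.*

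The hypothesis in (ii) says only that the procedure has some power against a false value at distance $K\delta_n$.

**Proof:** We first cut a small cap from $\Psi$ without violating free disposal. Let $\delta=K\delta_n$. Let $\mathcal B$ be the closed convex hull of the subgradients of $g$ on $\|z\|\le r$, a compact set. Choose $b\in\mathcal B$ to minimize
$$\Phi(b)=\int_{\|z\|\le r}\{\delta+b'z-g(z)\}_+\,dz.$$
Let $\Sigma=\{z\mid\|z\|\le r,\ g(z)\le\delta+b'z\}$. The gradient of $\Phi$ at $b$ is $\bar z=\int_\Sigma z\,dz$, so $\bar z'(b_1-b)\ge0$ for all $b_1\in\mathcal B$.

Suppose $\bar z\ne0$. Then $g(z)-b'z$ is non-decreasing in the direction $\bar z$ throughout the ball. Each chord in that direction meets $\Sigma$ in an initial segment, and each chord is symmetric about $\{\bar z'z=0\}$. Hence $\|\bar z\|^2=\int_\Sigma\bar z'z\,dz\le0$, a contradiction. So $\Sigma$ has centroid $0$.

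A convex body in $\mathbb R^d$ with centroid $0$ contains $-1/d$ times itself (Schneider, 2014). For $z\in\Sigma$ we therefore have $\pm z/d\in\Sigma$, so that $\Sigma\subset dS(2\delta)$. Concavity on the segment from $z$ to $-z/d$ bounds the integrand of $\Phi$ by $(d+1)\delta$. By (3.2),
$$\Phi(b)\le CK\max(1,K)^d/n.$$

Put $h=\delta+b'z-u$ and $\Psi_{n,K}=\Psi\cap\{h\le0\}$. Supporting half-spaces of $\Psi$ are invariant under adding $\mathcal K$. Since $b\in\mathcal B$, it follows that
$$h(x,y)=h_0+b_y'y-b_x'x,\qquad b_x,b_y\ge0,\quad b_x'x_0=1,$$
with bounded coefficients. So $\Psi_{n,K}$ is a technology with the stated score.

Because outputs and input ratios are bounded, firms with $h\ge0$ lie in $\Gamma=\Psi\cap\{h\ge0,\|z\|\le R\}$ for a fixed $R\ge r$. The set $\Gamma$ is convex and contains $w^\partial$. Shrinking it toward $w^\partial$ by the factor $r/R$ shows that $\operatorname{vol}\Gamma\le C\Phi(b)$. For $0<\kappa<K$, shrinking by $1-\kappa/K$ maps $\Gamma$ into $\Gamma\cap\{h\ge\kappa\delta_n\}$. Since the density is bounded,
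$$nP\{h(W_1)>0\}\le CK\max(1,K)^d,\qquad nP\{0<h(W_1)<\kappa\delta_n\}\le C\kappa\max(1,K)^d.\tag{6.1}$$

(i) By (6.1), the total variation distance between $P$ and $P_{n,K}$ is at most $CK$ for $K\le1$. Under $P$, the set therefore contains both $\theta_0$ and $\theta_0+K\delta_n$ with probability at least $1-2\alpha-CK-o(1)$.

(ii) Let $\phi=1\{\theta_0\in\mathcal S_n\}$, and let $A$ be the event that all firms lie in $\Psi_{n,K}$. By (6.1), $P(A)$ is bounded away from zero. By hypothesis, $E_P(\phi\mid A)\le1-\alpha-2\eta$ for some $\eta>0$ and all large $n$. If $E_P\phi<1-\alpha-\eta$, there is nothing to prove. Otherwise
$$\operatorname{Cov}_P(\phi,1_{A^c})=P(A)\{E_P\phi-E_P(\phi\mid A)\}\ge2c_1$$
for a constant $c_1>0$. Define
$$H=\min\Big\{1,\ \max_ih(W_i)_+/(\kappa\delta_n)\Big\}.$$
By (6.1), we can fix $\kappa$ so small that $E_P|H-1_{A^c}|\le c_1$. Then $\operatorname{Cov}_P(\phi,H)\ge c_1$.

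Where $h(W_i)\ge0$, the quantity $b_x'X_i$ is bounded by a constant $C_1$. So $H$ is Lipschitz in each $\log\theta_i$, with constant $C_1/(\kappa\delta_n)$. Put $\beta=L\kappa\delta_n/C_1$ and
$$\frac{dP_n'}{dP}=\frac{1+\beta H}{1+\beta E_PH}.$$
This adds at most $Ls$ to the modulus in (2.1), and preserves Assumption 2.3 with constant $c_0/2$ for large $n$. The two coverage probabilities differ by
$$\frac{\beta\operatorname{Cov}_P(\phi,H)}{1+\beta E_PH}\ge\frac{c_1\beta}2 .$$
One of them is therefore at least $c_1\beta/4$ from $1-\alpha$. ∎

Our procedures satisfy the hypotheses of both parts, so the bounds are matched. For (i), conditioning preserves (2.1), and Theorem 5.1(i) applies under $P_{n,K}$. For (ii), let $K\ge1$. Then $\Sigma$ contains the half of $S(\delta_n)$ on which $b'z\ge0$, and the new frontier is affine on $\Sigma\supset\pm\Sigma/d$. The rate (3.2) of $\Psi_{n,K}$ is thus at most $C\delta_n$, with $C$ independent of $K$. The constants $c_0$ and $r$ can also be chosen independently of $K$ once $n$ is large. The proof of Theorem 5.1(ii) then makes $\limsup P_{n,K}(\theta_0\in\mathcal S_n)$ arbitrarily small for large $K$.

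### 6.2 Independent firms

The models $P'_n$ have dependent firms, and this is essential.

**Proposition 6.2.** *Let firms be iid, let Assumptions 2.1–2.3 hold with $\omega(s)=Ls$, and let $\alpha\le1/2$. For each fixed $k$ there is a randomized confidence set that lies within $O_p(\delta_n)$ of $\theta_0$ and has coverage error $O(\delta_n^k)$.*

**Proof:** Compute the set of Section 4.1 on each of $k$ disjoint sub-samples of size $\lfloor n/k\rfloor$. Since $\delta_{\lfloor n/k\rfloor}=O(\delta_n)$, each has coverage $\pi_n=1-\alpha+O(\delta_n)$. Let $N(t)$ be the number of these sets containing $t$. With one further uniform variable $V$, retain $t$ if
$$V<(1-\alpha)\big[1-\{-\alpha/(1-\alpha)\}^{N(t)}\big].$$
The right-hand side lies in $[0,1]$ and vanishes outside the union of the $k$ sets. By independence, its expectation at $\theta_0$ is $(1-\alpha)[1-\{1-\pi_n/(1-\alpha)\}^k]$. ∎

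The device is a version of taking the parity of independent, slightly biased bits. The contrast with Theorem 6.1(ii) parallels the result of Santha and Vazirani (1986) that such bias cannot be removed from a single dependent source.

### 6.3 One-sided limits

Our intervals do not control their two tails separately. We now show that this is unavoidable, even with independent firms and a known distribution of scores.

Let firms be iid under $P$, with scores uniform on $(0,1)$ and independent of the profiles. Let Assumptions 2.1 and 2.3 hold, and let the density of a firm be bounded near $w^\partial$. Suppose $g$ is twice continuously differentiable near $0$ with positive definite Hessian, and put $\delta=n^{-2/(m+1)}$.

Extend the law of one firm to a measure $\nu$ by giving the score Lebesgue measure on $(0,\infty)$. The density of $\nu$ is also bounded near $w^\partial$. Let $\Psi_K$ be the closed convex hull of $\Psi$ and $w_{\theta_0-K\delta}$. For a technology $\Psi'$ between $\Psi$ and $\Psi_K$, let $P_{\Psi'}$ denote iid sampling from $\nu$ restricted to $\Psi'$ and normalized, and let $\theta(\Psi')$ be the score of $(x_0,y_0)$. All these models have $L=0$, so $\mathcal I_n$ has coverage exactly $1-\alpha$ in each.

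**Theorem 6.3.** *In this setting, let $0<\alpha<1$, and let $\ell_n$ be possibly randomized lower limits such that, for every $K>0$,*
$$\epsilon_n(K)=\sup_{\Psi\subset\Psi'\subset\Psi_K}\big|P_{\Psi'}\{\ell_n>\theta(\Psi')\}-\alpha\big|\to0.$$
*Then $P(\ell_n\le\theta_0-K\delta)\to1-\alpha$ for every $K>0$. In particular, $\ell_n-\theta_0$ is not $O_p(\delta)$.*

**Proof:** We first locate $\Psi_K\setminus\Psi$. Let $\varphi(s)$ be the value of $g$ at distance $s$ along a ray from $0$. The function $s\varphi'(s)-\varphi(s)$ is non-decreasing, and is at least $cs^2$ for small $s$. So $\{\varphi(s)+K\delta\}/s$ is non-decreasing for $s\ge\sqrt{K\delta/c}$.

A point $(z,u)$, $z\ne0$, in the convex hull of $\Psi$ and $(0,-K\delta)$ satisfies $u+K\delta\ge\lambda\{g(z/\lambda)+K\delta\}$ for some $\lambda\in(0,1]$. If $\|z\|\ge\sqrt{K\delta/c}$, this implies $u\ge g(z)$. Since $\delta^{1+d/2}=1/n$, for large $n$ we obtain
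$$\Psi_K\setminus\Psi\subset\{\|z\|\le C\sqrt{K\delta},\ |u|\le CK\delta\},\qquad n\nu(\Psi_K\setminus\Psi)\le CK^{(m+1)/2}.\tag{6.2}$$
In particular, every closed convex set between $\Psi$ and $\Psi_K$ is a technology.

Fix $0<k<K$, and let $z_1$ be one orthonormal coordinate of $z$. The function $g$ grows quadratically near $0$ and at least linearly further out. So there is $\kappa>0$ with $g(z)\ge\kappa\sqrt\delta\,|z_1|-k\delta$ for all $z$ and large $n$. For $s,s'\in[-K,-k]$, define
$$\Psi(s,s')=\Psi_K\cap\{u\ge s\delta+\kappa\sqrt\delta\,z_1\}\cap\{u\ge s'\delta-\kappa\sqrt\delta\,z_1\}.$$
This technology contains $\Psi$ and gives the score $\theta_0+\delta\max(s,s')$. Let $A(s,s')$ be the event that it contains all firms. Write $\bar P=P_{\Psi_K}$, $\epsilon_n=\epsilon_n(K)$ and $Z=(\ell_n-\theta_0)/\delta$. Conditioning $\bar P$ on $A(s,s')$ gives $P_{\Psi(s,s')}$, so
$$\big|\bar P\{Z>\max(s,s'),\,A(s,s')\}-\alpha\bar P\{A(s,s')\}\big|\le\epsilon_n.\tag{6.3}$$

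Let $-K\le s<s+\eta\le-k$, and put $U=A(s+\eta,s)\cup A(s,s+\eta)$. The two events in this union intersect in $A(s+\eta,s+\eta)$, and all three correspond to the same score. Inclusion-exclusion and (6.3) give
$$\bar P(Z>s+\eta,\,U)\ge\alpha\bar P(U)-3\epsilon_n.$$
Since $U\subset A(s,s)$, a further use of (6.3) yields
$$\bar P\{s<Z\le s+\eta,\,A(s,s)\}\le\bar P\{A(s,s)\setminus U\}+4\epsilon_n.\tag{6.4}$$

On $A(s,s)\setminus U$ there is a firm in $\Psi(s,s)\setminus\Psi(s+\eta,s)$ and a firm in $\Psi(s,s)\setminus\Psi(s,s+\eta)$. Both regions lie in $\Psi_K\setminus\Psi$ and have thickness at most $\eta\delta$ in $u$. By (6.2), each has measure at most $C\eta/n$. On their intersection $|z_1|\le\eta\sqrt\delta/(2\kappa)$, so the intersection has measure at most $C\eta^2/n$. Hence $\bar P\{A(s,s)\setminus U\}\le C\eta^2$, where $C$ depends on $k$ and $K$.

Each $A(s,s)$ contains the event that all firms lie in $\Psi$, whose probability is bounded away from zero by (6.2). Condition on that event, and sum (6.4) over a partition of $(-K,-k]$ into intervals of length $\eta$. This gives
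$$P(-K<Z\le-k)\le C(\eta+\epsilon_n/\eta).$$
Letting $n\to\infty$ and then $\eta\to0$ shows that the left-hand side tends to zero.

Finally, $P_{\Psi_k}(Z\le-k)\to1-\alpha$. By (6.2), $P_{\Psi_k}$ is within $Ck^{(m+1)/2}$ of $P$ in total variation, with $C$ independent of $k$. Therefore
$$\liminf P(Z\le-K)\ge1-\alpha-Ck^{(m+1)/2}.$$
Let $k\to0$. The matching upper bound follows from $P(Z\le0)\to1-\alpha$. ∎

With $\alpha=1/2$, the theorem rules out estimators that converge at the DEA rate and are uniformly asymptotically median-unbiased over these technologies. Hirano and Porter (2012) prove a related result for non-differentiable functionals in asymptotically normal experiments. The experiment here is not asymptotically normal. The proof instead uses closure of convex sets under intersection, which also underlies the completeness theorem of Baldin and Reiß (2016).

## 7 Summary and Conclusions

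Uniform re-sampling in a strip, carried out under the null hypothesis, needs neither independent firms nor a smooth frontier. When the joint log density is Lipschitz in each log score and there are enough data near the frontier point, it gives intervals whose length and coverage error both have the locally optimal order $\delta_n$. The restriction on coverage error comes from dependence, and uniform exactness at the DEA rate is not available for a one-sided limit.

The procedures are randomized, and they can return an empty set. Randomization is what prevents over-coverage. If ties in Algorithm #1 are counted against rejection, and $\hat\theta$ is used as the upper endpoint in Algorithm #2, the lower bounds on coverage and the bounds on length remain valid, but the procedures may be very conservative.

We have not optimized constants, and we report no simulations. With independent firms and a frontier known to be smooth and curved, the intervals of Kneip et al. (2009) may well be shorter.

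## Appendix A: Proof of Lemma 4.3

Let $\mathcal N$ be the union of the sets $\{w\in\Psi\mid v'w\le\lambda\}$, over unit vectors $v$ and numbers $\lambda$ such that $v'w^\partial\le\lambda\le v'W_i$ for every pilot firm $i$. Each set in the union is convex and contains $w^\partial$.

Consider any reference set in $\Psi$ that includes the pilot, and suppose $\tilde\theta<\infty$. The dual of the DEA program for $(x_0,y_0)$ supplies such a pair $(v,\lambda)$. By complementary slackness, every firm with positive optimal weight lies in $\mathcal N$.

We may assume $\rho<1$. If $F$ is bounded, choose $R$ so that $F$ lies within $R-1$ of $w^\partial$. Otherwise choose $R$ so that every possible observation remains within $R$ of $w^\partial$ when its inputs are multiplied by a factor in $[0,2]$.

Say that the pilot is $\eta$-*dense* if every point of $\Psi$ within $r_0$ of $w^\partial$ is within $\eta$ of a pilot firm. For fixed $\eta$, a finite covering and Assumption 2.3 show that this fails with probability $O(e^{-cn})$.

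We claim that, for small $\eta$ and any $\eta$-dense pilot, all points of $\mathcal N$ within $R$ of $w^\partial$ are within $\rho/2$ of $F$. Otherwise take counterexamples with $\eta\to0$, and pass to limits $v$, $\lambda$ and $w$. Density of the pilots forces $\lambda=v'w^\partial$, and forces $v'w_1\ge\lambda$ for all $w_1\in\Psi$ near $w^\partial$. By convexity the hyperplane supports $\Psi$ at $w^\partial$. Since $w\in\Psi$ and $v'w\le\lambda$, we get $w\in F$, a contradiction.

If $F$ is bounded, the claim implies that all of $\mathcal N$ lies within $R$ of $w^\partial$, because $\mathcal N$ is star-shaped about that point.

Now take the event that the pilot is $\eta$-dense and $\tilde\theta\le\theta_0+\eta$. By Lemma 3.1 and $\delta_n\ge c/n$, its complement has probability $O(e^{-c/\delta_n})$. On this event $\tau\le2\eta/\theta_0$ for every $t\ge\theta_0$.

Condition as in the proof of Theorem 4.2. Each firm in $J$ ranges over a fixed segment, along which its inputs vary by a factor of at most $1/(1-\tau)$. Let $J'$ be the set of firms in $J$ whose segments meet $\mathcal N$. For small $\eta$, each such segment has a point within $R$ of $w^\partial$ and within $\rho/2$ of $F$, and has length at most $\rho/2$. It therefore lies in $\mathcal O$.

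Firms in $J\setminus J'$ never receive positive optimal weight, so $T$ depends only on the elements in $J'$. Condition also on the firms in $J\setminus J'$. Inequality (2.1) holds on the remaining box, and the rest of the proof of Theorem 4.2 applies unchanged. ∎
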